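# Lyapunov functions for maximally monotone differential inclusions can be taken Gâteaux, but not Fréchet, differentiable

Claude

*Autonomous unpublished manuscript*

**Abstract** The Lyapunov theory of inclusions $\dot x\in f(x)-Ax$, with $A$ maximally monotone and $f$ Lipschitz continuous, relies on nonsmooth functions. We determine whether this nonsmoothness is intrinsic. In a separable Hilbert space, with no further assumption on $A$, nonnegative lower semicontinuous Lyapunov pairs are exactly the limits of Gâteaux differentiable approximate solutions of the classical Lyapunov inequality. Moreover, uniform global asymptotic stability is equivalent to the existence of a Gâteaux differentiable Lyapunov function. Fréchet differentiability cannot be required: we construct a globally exponentially stable inclusion, with $A$ densely defined, that has no Fréchet differentiable Lyapunov function, not even a local, nonstrict and noncoercive one. The obstruction disappears when the domain of $A$ has nonempty interior. The gradients can then be taken Lipschitz continuous on bounded sets, and the inequality has to be checked only in that interior, together with a sign condition on the boundary.

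**Keywords** Evolution differential inclusions, maximally monotone operator, Lyapunov pair, converse Lyapunov theorem, Gâteaux derivative, Fréchet subdifferential, variational principle.

**Mathematics Subject Classification** 37B25, 47J35, 47H05, 93D30

## 1 Introduction

Mechanical systems with friction, complementarity systems, obstacle problems and many nonlinear partial differential equations can be written as

$$\dot x(t)\in f(x(t))-Ax(t),\qquad x(0)=y\in C:=\operatorname{cl}(\operatorname{Dom}A).\tag{1}$$

Here $A$ is a maximally monotone operator on a real Hilbert space $H$, and $f:C\to H$ is Lipschitz continuous. We denote the solution by $S_ty$. Since it is rarely explicit, its behavior is studied through *Lyapunov pairs*, that is, lower semicontinuous (lsc) functions $V,W$ such that

$$V(S_ty)+\int_0^tW(S_sy)\,ds\le V(y)\quad\text{for all }y\in C,\ t\ge0.\tag{2}$$

Stability, decay estimates and the invariance of closed sets all correspond to particular choices of $V$ and $W$. For a differentiable $V$, one obtains (2) from the classical inequality

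$$\langle\nabla V(x),f(x)-v\rangle+W(x)\le0\quad\text{for all }x\in\operatorname{Dom}A,\ v\in Ax,\tag{3}$$

which involves only the data. This paper asks how much of the Lyapunov theory of (1) can be reached through (3).

Following Pazy [16], much work has gone into substitutes for (3) that apply to nonsmooth functions. Kocan & Soravia [13] use viscosity solutions, and Cârjă & Motreanu [8] use a contingent derivative built on the semigroup of $A$. Bothe [6] treats the nonautonomous case. Adly, Hantoute & Théra [1] and Adly, Hantoute & Nguyen [3] give subdifferential criteria under weak lower semicontinuity or boundedness conditions.

In finite dimensions, nonsmooth Lyapunov functions are convenient but often dispensable. Asymptotic stability yields a smooth Lyapunov function for ordinary differential equations, by the theorems of Massera and Kurzweil (see [12]), and for upper semicontinuous inclusions with compact convex values [9, 21]. Souaiby, Tanwani & Henrion [18] obtain a $C^1$ function for a class of exponentially stable complementarity systems in $\mathbb R^n$. In infinite dimensions, the general converse theorems of Mironchenko & Wirth [15] and Bachmann & Mironchenko [4, Theorem III.9] apply to (1), but give functions that are only Lipschitz continuous on bounded sets. The usual smoothing arguments do not carry over, because $A$ is unbounded and an arbitrarily small error in $\nabla V$ may destroy (3).

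Our point of departure is the paper [2] of Adly, Hantoute & Théra. It is motivated by the view that nonsmooth functions cannot be avoided for (1). It singles out the operators whose domain has nonempty interior, and looks for criteria that are checked in that interior alone. We show that this hypothesis has a decisive effect on differentiability.

Without it, nonsmoothness is indeed unavoidable in the Fréchet sense. We construct an inclusion (1) on a separable space, with $C=H$ and $\|S_ty\|\le e^{6-t}\|y\|$, such that no Fréchet differentiable function that is nonincreasing along trajectories has a strict local minimum at the origin. In the Gâteaux sense, nonsmoothness can be removed for every maximally monotone operator on a separable space. Under the hypothesis of [2], it can be removed in every Hilbert space, with a gradient that is Lipschitz continuous on bounded sets. We assume no compactness of the semigroup and no weak lower semicontinuity.

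The paper is organized as follows. Section 2 contains the notation and two preliminary lemmas. In Section 3 we prove an approximation result (Theorem 3.1). From it we derive a characterization of lsc Lyapunov pairs (Theorem 3.2) and the converse Lyapunov theorem (Theorem 3.3). Section 4 gives the counterexample (Theorem 4.1).

## 2 Notation and basic tools

We identify $A$ with its graph, and $L$ denotes a Lipschitz constant of $f$. The set $C$ is closed and convex. We write $\pi_C$, $d_C$, $\mathrm N_C$ and $\mathrm T_C$ for the associated projection, distance function, normal cone and tangent cone. The open ball is $B_\rho(x)$, weak convergence is $\rightharpoonup$, and $s^+:=\max\{s,0\}$. A vector $p$ belongs to the *Fréchet subdifferential* $\partial_FV(x)$ if
$$V(x')\ge V(x)+\langle p,x'-x\rangle+o(\|x'-x\|).$$
The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning [12].

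We use two classes of functions $U:H\to\mathbb R$:

- $U\in\mathcal G$ if $U$ is Lipschitz continuous on bounded sets and Gâteaux differentiable at every point of $C$;
- $U\in\mathcal C^{1,1}$ if $U$ is Fréchet differentiable on $H$ and $\nabla U$ is Lipschitz continuous on bounded sets.

The following facts are in Brézis [7, Chapters II and III]. If $\operatorname{Int}(\operatorname{Dom}A)\neq\emptyset$, then this set equals $\operatorname{Int}C$, and $A$ is locally bounded on it. A *weak solution* of $\dot z+Az\ni g$ is a uniform limit of strong solutions whose right-hand sides converge to $g$ in $L^1$. Two weak solutions satisfy, for $s\le t$,

$$\|z_1(t)-z_2(t)\|^2\le\|z_1(s)-z_2(s)\|^2+2\int_s^t\langle g_1-g_2,z_1-z_2\rangle\,d\tau.\tag{4}$$

Inclusion (1) has a unique weak solution. If $y\in\operatorname{Dom}A$, this solution is locally Lipschitz continuous and satisfies (1) almost everywhere. The maps $S_t$ form a semigroup on $C$, and

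$$\|S_ty-S_tz\|\le e^{Lt}\|y-z\|.\tag{5}$$

In particular, $\|S_tz\|/(1+\|z\|)$ is bounded for $z\in C$ and $t\le1$. Taking a constant $z_2$ in (4) gives, for $(y,v)\in A$ and $z\in C$,

$$\begin{aligned}\|S_tz-y\|^2-\|z-y\|^2&\le2\int_0^t\langle f(S_sz)-v,S_sz-y\rangle\,ds\\&\le K_0\int_0^t\big(1+\|y\|^2+\|v\|^2+\|S_sz\|^2\big)ds,\end{aligned}\tag{6}$$

where $K_0$ depends only on $f$.

We use Gronwall's lemma in the following form. If $D$ is continuous, $\kappa$ is bounded and measurable, and $D(t)\le D(s)+\int_s^t\kappa D$ for all $s\le t$, then $D(t)\exp(-\int^t\kappa)$ is nonincreasing.

In a Lyapunov pair, $V,W:C\to\mathbb R\cup\{+\infty\}$ are lsc and bounded from below, and $\operatorname{Dom}V:=\{V<+\infty\}$ is nonempty. For finite continuous functions, (2) is equivalent to the *Dini criterion*
$$\limsup_{t\downarrow0}t^{-1}\big(V(S_ty)-V(y)\big)\le-W(y)\quad\text{for all }y\in C.$$

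**Lemma 2.1** *Let $U\in\mathcal G$ and let $w:C\to\mathbb R$ be continuous. If $(U,w)$ satisfies (3), then it satisfies (2).*

*Proof* Let $y\in\operatorname{Dom}A$. The function $t\mapsto U(S_ty)$ is locally Lipschitz continuous. Since $U$ is locally Lipschitz continuous and Gâteaux differentiable, the chain rule holds wherever the trajectory is differentiable. Integration gives (2). The case $y\in C$ follows by density and (5). ∎

**Lemma 2.2** *Let $(V,W)$ be a Lyapunov pair of nonnegative functions. There are bounded Lipschitz continuous functions $V_n,W_n:C\to\mathbb R_+$ such that $(V_n,W_n-\frac1n)$ is a Lyapunov pair, $V_n\to V$ pointwise on $C$, and $W_n\to W$ pointwise on $\operatorname{Dom}V$.*

*Proof* The functions $w_n(x):=\min\{n,\inf_{z\in C}[W(z)+n\|x-z\|]\}$ are $n$-Lipschitz and increase to $W$. Fix $n$, and choose $\eta,\rho>0$ with $\eta L+ne^L\rho\le1/n$. Choose $N>0$ so that $k(r):=\eta\log(1+Nr)$ satisfies $k(\rho)=n+1$, and set
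$$\widetilde V(x):=\inf_{z\in C}\{V(z)+k(\|x-z\|)\}.$$
This function is Lipschitz continuous, and
$$\min\Big\{n+1,\inf_{C\cap B_\rho(x)}V\Big\}\le\widetilde V(x)\le V(x).$$

If $\widetilde V(x)<n+1$, the infimum may be restricted to $z\in B_\rho(x)$. For such $z$ and $t\le1$, we combine (2), (5) and $k(e^{Lt}r)\le k(r)+\eta Lt$ to get
$$\widetilde V(S_tx)\le V(z)+k(\|x-z\|)-\int_0^tw_n(S_sx)\,ds+\frac tn.$$
Set $V_n:=\min\{\widetilde V,n+1\}$ and $W_n:=w_n\min\{1,n+1-V_n\}$. Taking the infimum over $z$ above gives the Dini criterion for $(V_n,W_n-\frac1n)$ at the points where $V_n<n+1$. At the other points it holds because $V_n$ is maximal there and $W_n=0$.

Finally, $V_n\to V$ because $V$ is lsc and $\rho\le1/n$, and $W_n(x)=w_n(x)$ as soon as $n\ge V(x)$. ∎

## 3 Characterization of Lyapunov pairs and of stability by differentiable functions

The theorems of this section hold under either of the assumptions

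$$\textbf{(H1)}\ \ H\text{ is separable},\qquad\qquad\textbf{(H2)}\ \ \operatorname{Int}(\operatorname{Dom}A)\ne\emptyset.$$

We regularize $V$ by a Moreau envelope in which the minimization runs over probability measures. A penalty then forces the optimal barycenter to be unique. This is related to the regularization of Lasry & Lions [14], but the penalty has to be compatible with the dynamics. The idea of moving a competitor along the semigroup goes back to Tataru [20].

Let $\mathcal P$ be the set of finitely supported probability measures on $C$. For $\mu\in\mathcal P$, let $S_t\mu$ be the image of $\mu$ under $S_t$, and put
$$m(\mu):=\int z\,d\mu\in C,\qquad q(\mu,y):=\int\|z-y\|^2d\mu.$$
For all $y,h\in H$,
$$q(\mu,y+h)=q(\mu,y)+2\langle y-m(\mu),h\rangle+\|h\|^2.\tag{7}$$

**Definition 3.1** A function $J:\mathcal P\to\mathbb R_+$ is a *penalty* if there is a constant $K$ such that, for all $z\in C$, $\mu\in\mathcal P$ and $t\ge0$,
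$$J(\delta_z)\le K(1+\|z\|^2),\qquad J(S_t\mu)-J(\mu)\le K\int_0^t\big(1+q(S_s\mu,0)\big)ds.\tag{8}$$

Given a penalty $J$, a Lyapunov pair $(V,W)$ of bounded $\ell$-Lipschitz functions, and $\lambda\ge1$, define for $x\in H$

$$\Phi(x,\mu):=\int V\,d\mu+\lambda q(\mu,x)+\frac1\lambda J(\mu),\qquad u(x):=\inf_{\mu\in\mathcal P}\Phi(x,\mu),\qquad U:=u-\lambda d_C^2.\tag{9}$$

A sequence $(\mu_n)$ is *minimizing at $x$* if $\Phi(x,\mu_n)\to u(x)$. Its second moments and barycenters are then bounded.

**Proposition 3.1** *There is a constant $K'$, independent of $\lambda$, for which the following statements hold.*

(i) *$U$ is Lipschitz continuous on bounded sets, and for all $x\in H$*
$$-K'/\lambda\le U(x)-V(\pi_Cx)\le K'(1+\|\pi_Cx\|^2)/\lambda.$$

(ii) *If $(\mu_n)$ is minimizing at $x\in C$ and $0\le t_n\to0$, then $(S_{t_n}\mu_n)$ is minimizing at $x$.*

(iii) *Suppose that the barycenters of all minimizing sequences at $x\in H$ converge weakly to the same point $m_x$. Then $U$ is Gâteaux differentiable at $x$, with $\nabla U(x)=2\lambda(\pi_Cx-m_x)$, and*
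$$\langle\nabla U(x),f(x)-v\rangle+W(x)\le K'(1+\|x\|^2)/\lambda\quad\text{for all }v\in Ax.$$

*Proof* (i) The upper bound follows by taking $\mu=\delta_{\pi_Cx}$. The lower bound follows from the inequalities, valid for $z\in C$,
$$\|z-x\|^2\ge d_C^2(x)+\|z-\pi_Cx\|^2,\qquad V(z)+\lambda\|z-\pi_Cx\|^2\ge V(\pi_Cx)-\frac{\ell^2}{4\lambda}.$$
The function $u-\lambda\|\cdot\|^2$ is an infimum of affine functions, hence concave. It is bounded on bounded sets, and so it is Lipschitz continuous on bounded sets.

(ii) Put $\Delta_n(y):=q(S_{t_n}\mu_n,y)-q(\mu_n,y)$. For $y\in C$, (5) gives
$$q(S_t\mu,y)^{1/2}\le e^{Lt}q(\mu,y)^{1/2}+\|S_ty-y\|.$$
Hence
$$\limsup_n\Delta_n(y)\le0\quad\text{for all }y\in C.\tag{10}$$
This controls the middle term of $\Phi$. By (2) and (8), the other two terms increase by at most $O(t_n)$.

(iii) Let $p:=2\lambda(x-m_x)$. Applying (7) along a minimizing sequence gives
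$$u(x+h)\le u(x)+\langle p,h\rangle+\lambda\|h\|^2.$$
For the opposite bound, fix $h$ and $\tau_n\downarrow0$, and choose $\mu_n$ with $\Phi(x+\tau_nh,\mu_n)\le u(x+\tau_nh)+\tau_n^2$. The barycenters of the $\mu_n$ are bounded. By (7) and the continuity of $u$, the sequence $(\mu_n)$ is minimizing at $x$, and
$$u(x+\tau_nh)-u(x)\ge2\lambda\tau_n\langle x-m(\mu_n),h\rangle-\tau_n^2.$$
Thus $u$ has Gâteaux derivative $p$ at $x$. The formula for $\nabla U$ follows from $\nabla d_C^2(x)=2(x-\pi_Cx)$.

Now let $v\in Ax$, so that $\nabla U(x)=p$. For $z\in C$ we have
$$\langle f(z)-v,z-x\rangle\le\langle f(x)-v,z-x\rangle+L\|z-x\|^2,$$
$$-W(z)\le-W(x)+\ell^2/\lambda+\lambda\|z-x\|^2.$$
Together with (2), (6) and (8), these inequalities give
$$\Phi(x,S_t\mu)-\Phi(x,\mu)\le\int_0^t\Lambda(S_s\mu)\,ds,$$
where
$$\Lambda(\nu):=-W(x)+2\lambda\langle f(x)-v,m(\nu)-x\rangle+K_1\Big(\lambda q(\nu,x)+\frac{1+\|x\|^2}\lambda\Big)$$
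and $K_1$ depends only on $K$, $L$ and $\ell$.

Choose $\mu_n$ with $\Phi(x,\mu_n)\le u(x)+n^{-2}$, and take $t=1/n$. Since $\Phi(x,S_t\mu_n)\ge u(x)$, there is $s_n\in[0,1/n]$ such that $\nu_n:=S_{s_n}\mu_n$ satisfies $\Lambda(\nu_n)\ge-1/n$. By (ii), $(\nu_n)$ is minimizing, so $m(\nu_n)\rightharpoonup m_x$. Moreover,
$$\Phi(x,\nu_n)\ge V(x)-\frac{\ell^2}{2\lambda}+\frac\lambda2q(\nu_n,x),\qquad u(x)\le V(x)+\frac K\lambda(1+\|x\|^2).$$
Therefore $\limsup_n\lambda q(\nu_n,x)\le(\ell^2+2K)(1+\|x\|^2)/\lambda$. Letting $n\to\infty$ in $\Lambda(\nu_n)\ge-1/n$ proves the last assertion. ∎

It remains to find penalties for which the hypothesis of (iii) holds.

**Theorem 3.1** *Assume (H1) or (H2). Let $(V,W)$ be a Lyapunov pair of bounded Lipschitz continuous functions, and let $\varepsilon>0$. There is $U\in\mathcal G$ such that*

$$-\varepsilon\le U(x)-V(\pi_Cx)\le\varepsilon(1+\|\pi_Cx\|^2)\quad\text{for all }x\in H,\tag{11}$$

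$$\langle\nabla U(x),f(x)-v\rangle+W(x)\le\varepsilon(1+\|x\|^2)\quad\text{for all }(x,v)\in A,\tag{12}$$

$$\langle\nabla U(x),\xi\rangle\ge0\quad\text{for all }x\in C,\ \xi\in\mathrm N_C(x).\tag{13}$$

*Under (H2), one can take $U\in\mathcal C^{1,1}$.*

*Proof* We use (9) with $\lambda\ge K'/\varepsilon$. Once the hypothesis of Proposition 3.1(iii) is verified on $C$, we have $U\in\mathcal G$, (11) and (12). Property (13) then holds because $m_x\in C$.

*Case (H1).* Choose $(y_k,v_k)\in A$ with $\{y_k\}$ dense in $C$. Choose $c_k>0$ with $\sum c_k=1$ and $\sum c_k(\|y_k\|^2+\|v_k\|^2)<\infty$. Let $\bar y:=\sum c_ky_k\in C$; this is the usual construction of a quasi relative interior point [5]. Define
$$J(\mu):=q(\mu,\bar y)+\int_0^1\|m(S_s\mu)\|^2ds.$$
The first bound in (8) is clear. The term $q(\mu,\bar y)$ differs from $\sum c_kq(\mu,y_k)$ by a constant, so (6) controls its increment. When $\mu$ is replaced by $S_t\mu$, the integral term increases by at most
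$$\int_1^{1+t}\|m(S_s\mu)\|^2ds\le\int_0^tq(S_1S_s\mu,0)\,ds.$$
Since $S_1$ has linear growth, $J$ is a penalty. Fix $x\in C$.

**Claim.** *If $(\mu_n)$ is minimizing at $x$ and $0\le t_n\to0$, then $d_n:=m(S_{t_n}\mu_n)-m(\mu_n)\rightharpoonup0$.*

With $\Delta_n$ as in (10), we have
$$\Phi(x,S_{t_n}\mu_n)-\Phi(x,\mu_n)\le\lambda\Delta_n(x)+\lambda^{-1}\Delta_n(\bar y)+O(t_n).$$
The left-hand side tends to $0$, so (10) forces $\Delta_n(\bar y)\to0$. By (7),
$$\Delta_n(y)=\Delta_n(\bar y)-2\langle d_n,y-\bar y\rangle.$$
Let $d$ be a weak cluster point of the bounded sequence $(d_n)$. By (10), $\langle d,y-\bar y\rangle\ge0$ for all $y\in C$. Since $\sum c_k\langle d,y_k-\bar y\rangle=0$, every term of this sum vanishes, and so $\langle d,\cdot\rangle$ is constant on $C$. As $d_n\in C-C$, we get $\langle d,d_n\rangle=0$ for all $n$. Hence $d=0$, which proves the claim.

Now let $(\mu_n)$ and $(\nu_n)$ be minimizing at $x$, and put
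$$\varepsilon_n:=\int_0^1\|m(S_s\mu_n)-m(S_s\nu_n)\|^2ds.$$
All terms of $\Phi$ except the integral in $J$ are affine in the measure. Therefore
$$u(x)\le\Phi\Big(x,\frac{\mu_n+\nu_n}2\Big)=\frac{\Phi(x,\mu_n)+\Phi(x,\nu_n)}2-\frac{\varepsilon_n}{4\lambda},$$
and $\varepsilon_n\to0$. For large $n$ there is $t_n\in[0,\sqrt{\varepsilon_n}]$ with $\|m(S_{t_n}\mu_n)-m(S_{t_n}\nu_n)\|^2\le\sqrt{\varepsilon_n}$. The claim, applied to both sequences, gives $m(\mu_n)-m(\nu_n)\rightharpoonup0$. Choosing $(\nu_n)$ with weakly convergent barycenters verifies the hypothesis of Proposition 3.1(iii).

*Case (H2).* Choose $\bar y$, $r>0$ and $M$ such that $\overline B_r(\bar y)\subset\operatorname{Dom}A$ and $A(\overline B_r(\bar y))\subset\overline B_M(0)$. Define
$$J(\mu):=q(\mu,\bar y)+2r\,\psi(m(\mu)),\qquad\psi(z):=(1+\|z\|^2)^{1/2}.$$
Given $\mu$ and $t$, put $d:=m(S_t\mu)-m(\mu)$ and $y:=\bar y-rd/\|d\|$, with $y:=\bar y$ if $d=0$. Since $\psi$ is $1$-Lipschitz, (7) gives
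$$J(S_t\mu)-J(\mu)\le q(S_t\mu,\bar y)-q(\mu,\bar y)+2r\|d\|=q(S_t\mu,y)-q(\mu,y).$$
By (6), $J$ is a penalty.

Let $D\subset H$ be bounded. The measures with $\Phi(x,\mu)\le u(x)+1$ for some $x\in D$ have their barycenters in a fixed ball, on which $\psi$ is strongly convex. Testing with $(\mu+\nu)/2$, we find $c>0$ such that
$$\Phi(x,\mu)+\Phi(x,\nu)-2u(x)\ge c\|m(\mu)-m(\nu)\|^2\tag{14}$$
whenever $m(\mu)$ and $m(\nu)$ lie in that ball. So the barycenters of all minimizing sequences at $x\in D$ converge strongly to one point $m_x$.

Let $(\mu_n)$ be minimizing at $x\in D$, and $(\nu_n)$ at $x'\in D$. Add the inequalities (14) for $(\mu_n,\nu_n)$ at $x$ and at $x'$, use (7), and pass to the limit. This gives
$$c\|m_x-m_{x'}\|^2\le\lambda\langle m_x-m_{x'},x-x'\rangle.$$
Thus $\nabla U(x)=2\lambda(\pi_Cx-m_x)$ is Lipschitz continuous on $D$, and $U\in\mathcal C^{1,1}$. ∎

The next theorem characterizes lsc Lyapunov pairs by conditions in which the solutions of (1) do not appear. It covers the invariance of closed sets, by taking an indicator function for $V$.

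**Theorem 3.2** *Assume (H1) or (H2). Let $V,W:C\to[0,+\infty]$ be lsc, with $\operatorname{Dom}V\ne\emptyset$. The following statements are equivalent.*

(i) *$(V,W)$ is a Lyapunov pair for (1).*

(ii) *There are $U_n\in\mathcal G$ and continuous $W_n:C\to\mathbb R_+$ such that $U_n\to V$ pointwise on $C$, $W_n\to W$ pointwise on $\operatorname{Dom}V$, and for all $(x,v)\in A$*
$$\langle\nabla U_n(x),f(x)-v\rangle+W_n(x)\le\tfrac1n(1+\|x\|^2).\tag{15}$$

*Under (H2), they are also equivalent to:*

(iii) *There are $U_n\in\mathcal C^{1,1}$ satisfying (13) and continuous $W_n:C\to\mathbb R_+$, converging as in (ii), such that (15) holds for every $x\in\operatorname{Int}(\operatorname{Dom}A)$ with at least one $v\in Ax$.*

*Proof* (i)$\Rightarrow$(ii), (iii). Apply Theorem 3.1 with $\varepsilon=\frac1{2n}$ to the pair of index $2n$ in Lemma 2.2.

(ii)$\Rightarrow$(i). Let $y\in\operatorname{Dom}V$. By Lemma 2.1,
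$$U_n(S_ty)+\int_0^tW_n(S_sy)\,ds\le U_n(y)+\frac1n\int_0^t(1+\|S_sy\|^2)\,ds.$$
Since $W_n\ge0$, we first obtain $V(S_ty)\le V(y)$. So the trajectory stays in $\operatorname{Dom}V$, and Fatou's lemma gives (2).

(iii)$\Rightarrow$(ii). Write $U:=U_n$ and $w:=W_n-\frac1n(1+\|\cdot\|^2)$. Take $\bar y,r,M$ as in Case (H2) above. For $(x',v')\in A$, monotonicity between $x'$ and $\bar y+rv'/\|v'\|$ gives
$$\langle v',x'-\bar y\rangle\ge r\|v'\|-M(\|x'-\bar y\|+r),$$
an inequality which is trivial if $v'=0$.

Fix $(x,v)\in A$ and $\eta>0$, and put $p:=\nabla U(x)$. By (13), $-p\in\mathrm T_C(x)$. Hence
$$h:=-p+\eta(\bar y-x)\in\operatorname{Int}\mathrm T_C(x)=\bigcup_{s>0}s(\operatorname{Int}C-x),$$
and $x_t:=x+th\in\operatorname{Int}(\operatorname{Dom}A)$ for small $t>0$. Let $v_t\in Ax_t$ satisfy (15). Monotonicity gives $\langle v_t-v,h\rangle\ge0$. Therefore, as $t\downarrow0$,
$$\begin{aligned}\langle v,p\rangle+\eta\langle v,x-\bar y\rangle&\ge\langle v_t,\nabla U(x_t)\rangle+\eta\langle v_t,x_t-\bar y\rangle+\langle v_t,p-\nabla U(x_t)-\eta th\rangle\\&\ge\langle\nabla U(x_t),f(x_t)\rangle+w(x_t)-\eta M(\|x_t-\bar y\|+r)+(\eta r-o(1))\|v_t\|.\end{aligned}$$
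The last term is eventually nonnegative. Letting $t\downarrow0$ and then $\eta\downarrow0$ gives (15) at $(x,v)$. ∎

*Remark 3.1* A boundary condition such as (13) cannot be omitted. Take $C=\mathbb R\times\mathbb R_+$, $A=\mathrm N_C$, $f\equiv(1,-1)$, $V(x)=e^{x_1+x_2}$ and $W=0$. Then (3) holds on $\operatorname{Int}C$, but $V$ increases along the solution $t\mapsto(t,0)$. So the purely interior criteria stated in Section 4 of the preprint [2] need a supplement on the boundary. The one in (iii) depends on $A$ only through the set $C$.

We turn to the converse Lyapunov theorem. A nonempty closed bounded set $Z\subset C$ is *uniformly globally asymptotically stable* if there is $\beta\in\mathcal{KL}$ with $d_Z(S_ty)\le\beta(d_Z(y),t)$ for all $y\in C$ and $t\ge0$.

**Theorem 3.3** *Assume (H1) or (H2). A nonempty closed bounded set $Z\subset C$ is uniformly globally asymptotically stable if and only if there are $V\in\mathcal G$, $\underline\sigma,\overline\sigma\in\mathcal K_\infty$ and $a>0$ such that*
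$$\begin{aligned}&\underline\sigma(d_Z(x))\le V(x)\le\overline\sigma(d_Z(x))&&\text{for all }x\in C,\\&\langle\nabla V(x),f(x)-v\rangle+aV(x)\le0&&\text{for all }(x,v)\in A.\end{aligned}\tag{16}$$
*Under (H2), one can take $V\in\mathcal C^{1,1}$.*

*Proof* If (16) holds, Lemma 2.1 and Gronwall's lemma give $V(S_ty)\le e^{-at}V(y)$, and stability follows.

For the converse, we start from a classical nonsmooth construction (see [4, 21]). By Sontag's lemma [17, Proposition 7], there are $\sigma_1,\sigma_2\in\mathcal K_\infty$ with $\sigma_1(\beta(r,t))\le e^{-2t}\sigma_2(r)$. Replacing $\sigma_1$ by its largest $1$-Lipschitz minorant, which is again in $\mathcal K_\infty$, we may assume that $\sigma_1$ is $1$-Lipschitz. Set
$$\chi(y):=\log\sup_{t\ge0}e^t\sigma_1(d_Z(S_ty))\in[-\infty,+\infty).$$
Then $\sigma_1\circ d_Z\le e^\chi\le\sigma_2\circ d_Z$ and $\chi(S_ty)\le\chi(y)-t$.

For $j\in\mathbb Z$, let $\chi_j:=\max\{-3,\min\{3,\chi-j\}\}$. Choose $T_j\ge0$ with $e^{-T_j}\sigma_2(\sigma_1^{-1}(e^{j+3}))\le e^{j-3}$. Restricting the supremum to $t\le T_j$ does not change $\chi_j$: either the term $t=0$ is at least $e^{j+3}$, or all omitted terms are at most $e^{j-3}$. So $\chi_j$ is Lipschitz continuous by (5). By the Dini criterion, $(\chi_j,\min\{1,3-|\chi_j|\})$ is a Lyapunov pair.

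The set $\{\chi_j<3\}$ is bounded. Theorem 3.1 with a small $\varepsilon$ therefore gives $U_j$ such that:

- $U_j\ge\chi_j\circ\pi_C-\frac14$ on $H$;
- $U_j\le\chi_j\circ\pi_C+\frac14$ wherever $\chi_j\circ\pi_C<3$;
- $\langle\nabla U_j(x),f(x)-v\rangle\le-\frac12$ if $(x,v)\in A$ and $|\chi_j(x)|\le2$.

Fix a nondecreasing $C^\infty$ function $g$ that vanishes exactly on $(-\infty,-\frac32]$, equals $1$ on $[\frac32,\infty)$, and satisfies $g'\ge cg$ on $(-\infty,\frac54]$ for some $c>0$. The usual step function built from $e^{-1/s}$ has these properties. Put $G_j:=g\circ U_j$. If $\chi(\pi_Cx)\le j-2$ then $G_j(x)=0$, and if $\chi(\pi_Cx)\ge j+2$ then $G_j(x)=1$. In both cases $g'(U_j(x))=0$. Consequently,
$$\langle\nabla G_j(x),f(x)-v\rangle\le-\tfrac12g'(U_j(x))\quad\text{for all }(x,v)\in A.$$

Let $c_j:=2^j$ for $j\ge0$. For $j<0$, choose successively $0<c_j\le c_{j+1}/2$ so small that $c_jG_j$ is $2^j$-Lipschitz on $B_{|j|}(0)$. Under (H2), require the same of $c_j\nabla G_j$. Define
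$$V:=\sum_{j\in\mathbb Z}c_jG_j.$$
On a bounded set, only finitely many terms with $j\ge0$ are nonzero. Hence the series can be differentiated term by term, $V\in\mathcal G$, and $V\in\mathcal C^{1,1}$ under (H2).

On $Z$, both $V$ and $\nabla V$ vanish. Let $x\in C\setminus Z$, let $i$ be the integer part of $\chi(x)$, and put $g_0:=g(-\frac14)>0$. Then
$$g_0c_i\le c_iG_i(x)\le V(x)\le2c_{i+2}.$$
Together with the bounds on $e^\chi$, this yields $\underline\sigma$ and $\overline\sigma$. Finally, $U_j(x)\le\frac54$ for $j\ge i$, and $\sum_{j<i}c_j\le c_i$. Thus, for $v\in Ax$,
$$\langle\nabla V(x),f(x)-v\rangle\le-\frac c2\sum_{j\ge i}c_jG_j(x)\le-\frac{c\,g_0}{2(1+g_0)}V(x).\qquad∎$$

*Remark 3.2* Separability was used only to produce the point $\bar y$. If $C=H$, any $\bar y\in\operatorname{Dom}A$ works in the claim, so the Gâteaux statements above hold for densely defined operators on every Hilbert space. We do not know whether they hold for all operators on nonseparable spaces.

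## 4 An exponentially stable inclusion without Fréchet differentiable Lyapunov functions

We now show that, in the absence of (H2), Gâteaux differentiability in Theorem 3.3 cannot be replaced by Fréchet differentiability.

**Theorem 4.1** *There exist a separable Hilbert space $H$, a maximally monotone operator $A$ with dense domain, a Lipschitz continuous map $f:H\to H$, and nonzero points $\hat y_i\to0$ with the following properties.*

(i) *$\|S_ty\|\le e^{6-t}\|y\|$ for all $y\in H$ and $t\ge0$.*

(ii) *Let $\rho>0$, and let $V:B_\rho(0)\to\mathbb R$ be continuous and nonincreasing along every piece of trajectory contained in $B_\rho(0)$. If $\partial_FV(x)\ne\emptyset$ for all $x\ne0$, then $V(\hat y_i)\le V(0)$ for all large $i$.*

*In particular, no continuous positive definite local Lyapunov function is Fréchet differentiable away from the origin.*

The construction has three ingredients.

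1. A wave packet travels toward a boundary. There it is absorbed and leaves a residue, whose size is quadratic in the amplitude of the packet when that amplitude is small.
2. The map $f$ amplifies the state while a packet approaches, and damps it once a residue is present. This makes the system stable.
3. The residue of a quickly absorbed packet points in a direction that is weakly close to $0$. A Fréchet derivative does not detect it, so a Fréchet differentiable $V$ behaves as if the amplification could be repeated indefinitely.

We begin with an extension lemma.

**Lemma 4.1** *Let $T_0$ be a monotone operator on a separable Hilbert space $X$. Suppose that the points $y$ with $\inf_{(z,w)\in T_0}\langle z-y,w\rangle>-\infty$ are dense in $X$. Then $T_0$ has a maximally monotone extension with dense domain.*

*Proof* Let $\langle z-y,w\rangle\ge-K$ on $T_0$, with $K>0$. Given $s>0$, put $\lambda:=s^2/K$. In $X\times\mathbb R$, the pairs $((z,0),(w,0))$ with $(z,w)\in T_0$, together with $((y,s),(0,s/\lambda))$, form a monotone operator. Let $\widehat T$ be a maximally monotone extension of it, and set
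$$(y',s'):=(I+\lambda\widehat T)^{-1}(y,0),\qquad w':=(y-y')/\lambda.$$
The resolvent is nonexpansive and maps $(y,2s)$ to $(y,s)$, so $\|y'-y\|\le2s$. The monotonicity of $\widehat T$ gives $\langle y'-z,w'-w\rangle\ge s'^2/\lambda\ge0$ on $T_0$.

Thus we can add to $T_0$ a pair $(y',w')$ with $y'$ arbitrarily close to $y$, and keep monotonicity. Adding finitely many pairs does not change the set of admissible points $y$. Repeat this step along a dense sequence of admissible points, each listed infinitely often, with $s\to0$. Any maximally monotone extension of the resulting operator has dense domain. ∎

Let $E:=L^2(0,\infty)$. For $t>0$, define the unit vector $\omega(t)\in E$ by $\omega(t)(r):=\sqrt{2t}\,e^{-tr}$. For $t\le0$, put $\omega(t)=\dot\omega(t):=0$. Then $\omega(t)\rightharpoonup0$ as $t\downarrow0$, and $\|\dot\omega(t)\|=1/(2t)$ for $t>0$. For $t,t'>0$,

$$\langle\omega(t),\omega(t')\rangle=\Big(1-\frac{(t-t')^2}{(t+t')^2}\Big)^{1/2},\quad\text{so that}\quad\langle\dot\omega(t),\omega(t')\rangle+\langle\omega(t),\dot\omega(t')\rangle\ge0.\tag{17}$$

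For $n\ge1$, choose $h_n\in C_c^\infty(2^{-n},2^{1-n})$ of norm $1$ in $L^2(\mathbb R)$. Let $\Gamma_0$ be the linear span of this orthonormal sequence, and let $\Gamma$ be its closure. For $\alpha\in\Gamma$ and $t\in\mathbb R$, define the *packet* $a(\alpha,t)\in L^2(0,\infty;E)$ by
$$a(\alpha,t)(r):=\alpha(t+r)\,\omega(t+r).$$
It depends continuously on $(\alpha,t)$, and $\|a(\alpha,t)\|^2=\int_t^\infty\alpha^2$. Finally, put
$$X:=L^2(0,\infty;E)\times E,\qquad M:=e^4.$$

**Lemma 4.2** *There is a maximally monotone operator $T$ on $X$, with dense domain and $0\in T0$, that has the following property. Let $\alpha\in\Gamma_0$ with $\|\alpha\|\le1$, let $t_0\le0$, and let $R:[t_0,t_1]\to(0,M]$ be Lipschitz continuous. Let $\beta$ solve*
$$\dot\beta=\frac{\alpha^2}{2(R^{-1}+\beta)},\qquad\beta(t_0)=0.\tag{18}$$
*Then $z(t):=R(t)\big(a(\alpha,t),\beta(t)\omega(t)\big)$ is a strong solution of $\dot z+Tz\ni(\dot R/R)z$.*

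*Proof* Let $T_0$ consist of the pairs $(z,-\zeta)$ with
$$z=\big(a(\alpha,t),\,\beta\omega(t)\big),\qquad\zeta=\Big(\partial_ra(\alpha,t),\ \frac{\alpha(t)^2}{2(1+\beta)}\,\omega(t)+\beta\dot\omega(t)\Big).\tag{19}$$
Here $\alpha\in\Gamma_0$ with $\|\alpha\|\le M$, $t\in\mathbb R$, and $\beta\in[0,M]$ is a number, equal to $0$ if $t\le0$. In particular, $(0,0)\in T_0$.

*$T_0$ is monotone.* Consider two such pairs, the second marked by primes. Put $s:=\alpha(t)$, $s':=\alpha'(t')$, $p:=1+\beta$, $p':=1+\beta'$ and $k:=\langle\omega(t),\omega(t')\rangle\in[0,1]$. After integration in $r$, the first components contribute $-(s^2+s'^2-2kss')$ to $2\langle z-z',\zeta-\zeta'\rangle$. The terms containing $\dot\omega$ have a nonpositive sum, by (17) and $\langle\omega,\dot\omega\rangle=0$. Hence
$$\begin{aligned}2\langle z-z',\zeta-\zeta'\rangle&\le-(s^2+s'^2-2kss')+\frac{\beta-k\beta'}p\,s^2+\frac{\beta'-k\beta}{p'}\,s'^2\\&=-\frac{1+k\beta'}p\,s^2-\frac{1+k\beta}{p'}\,s'^2+2kss'\\&\le-k\Big(s\sqrt{p'/p}-s'\sqrt{p/p'}\Big)^2\le0.\end{aligned}$$

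*Lemma 4.1 applies.* The points $y=(y_1,y_2)$ with $y_1\in C_c^1((0,\infty);E)$, $y_2\in C_c(0,\infty)$ and $\int y_2=0$ are dense in $X$. For such a point,
$$\langle z-y,-\zeta\rangle=\frac{\alpha(t)^2}{2(1+\beta)}\big(1+\langle y_2,\omega(t)\rangle\big)-\langle\partial_ry_1,a(\alpha,t)\rangle+\beta\langle y_2,\dot\omega(t)\rangle.$$
Since $\omega(t)\rightharpoonup0$, there is $N$ such that the first term is nonnegative for $t\le2^{-N}$. For $t\ge2^{-N}$ it is bounded, because $|\alpha(t)|\le M\max_{n\le N}\|h_n\|_\infty$. The second term is bounded. For the third, note that $\langle y_2,\omega(t)\rangle=\sqrt{2t}\,F(t)$ for $t>0$, where $F$ is entire and $F(0)=0$. So $\langle y_2,\dot\omega(t)\rangle$ is bounded on $(0,1]$, and it is bounded on $[1,\infty)$ because $\|\dot\omega(t)\|=1/(2t)$.

Let $T$ be the extension given by Lemma 4.1. The solution of (18) is nonnegative and vanishes to the left of the support of $\alpha$. It satisfies $(\beta^2)'\le\alpha^2$, so $\beta\le1$. The curve $z$ in the statement is therefore Lipschitz continuous. Direct differentiation shows that, for almost every $t$, the vectors $z(t)$ and $\dot z(t)-(\dot R(t)/R(t))z(t)$ are those of (19) with parameters $(R(t)\alpha,\,t,\,R(t)\beta(t))$. ∎

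*Proof of Theorem 4.1* Let $H$ be the $\ell^2$-sum of copies of $X$ indexed by $j\ge1$. Put $c_j:=e^{-j}$ and
$$A:=\{(x,v)\in H\times H:\ v_j\in c_jT(x_j/c_j)\text{ for all }j\}.$$
The resolvents of the components are nonexpansive and fix $0$, so $A$ is maximally monotone by Minty's theorem. Its domain is dense, and $0\in A0$.

For $x\in H$, let the *residue* $b(x)\in\ell^2(E)$ be the sequence of the second components of the $x_j$. Let $\Sigma$ be the set of $y\in H$ with $b(y)=0$ for which there are an index $j$, a unit vector $\alpha\in\Gamma_0$ and $t\in[-1,0]$ such that
$$y_j=c_je^{2t}(a(\alpha,t),0)\quad\text{and}\quad\|y\|\le2c_je^{2t}.$$
Put $\delta:=(\sqrt{M^2+1}-M)/8$, and define
$$f(x):=\kappa(x)x,\qquad\kappa(x):=-1+3\Big(1-\frac{d_\Sigma(x)}{\delta\|x\|}\Big)^+,\qquad\kappa(0):=-1.$$
Then $-1\le\kappa\le2$ and $\kappa=2$ on $\Sigma$. Since $d_\Sigma(x)\ge\|b(x)\|$, we have $\kappa(x)=-1$ whenever $\|b(x)\|\ge\delta\|x\|$. Moreover $f(x)=-x+3g(x)x/\|x\|$, where $g(x):=(\|x\|-d_\Sigma(x)/\delta)^+$ is Lipschitz continuous and $0\le g(x)\le\|x\|$. Hence $f$ is Lipschitz continuous.

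Let $x(\cdot)$ be a trajectory of (1), and write $\kappa(t):=\kappa(x(t))$. Each $x_j/c_j$ is a weak solution of $\dot z+Tz\ni\kappa(t)z$. If $z$ is another solution of this inclusion, with the same function $\kappa(\cdot)$, then (4) and Gronwall's lemma show that

$$\|x_j(t)-c_jz(t)\|\,e^{-\int^t\kappa}\quad\text{and}\quad\|x(t)\|\,e^{-\int^t\kappa}\quad\text{are nonincreasing.}\tag{20}$$

**Proof of (i).** Suppose that $\kappa>-1$ at some instant. The state $x$ at that instant satisfies $\|x-y\|<\delta\|x\|$ for some $y\in\Sigma$. Let $j,\alpha,t_0$ be the parameters of $y$. Shift time so that this instant is $t_0\in[-1,0]$, and put
$$R(t):=\exp\Big(2t_0+\int_{t_0}^t\kappa\Big).$$
As $\delta\le\frac12$, we have $\|x(t_0)\|\le2\|y\|\le4c_jR(t_0)$. As long as $R\le M$, let $z$ be the solution of Lemma 4.2, so that $c_jz(t_0)=y_j$. By (20),
$$\|x(t)\|\le4c_jR(t),\qquad\|x_j(t)-c_jz(t)\|\le4\delta c_jR(t).$$

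On $[t_0,1]$ we have $M^{-1}\le R\le e^2<M$. So (18) gives $2(M+\beta)\dot\beta\ge\alpha^2$ there, and $\beta(1)\ge\sqrt{M^2+1}-M=8\delta$. For $t\ge1$, as long as $R\le M$, it follows that
$$\|b(x(t))\|\ge(8\delta-4\delta)c_jR(t)\ge\delta\|x(t)\|,$$
and so $\kappa(t)=-1$. Thus $R$ decreases after time $1$ and never reaches $M$. Hence $\kappa(t)=-1$ for all $t\ge1$.

Along any trajectory, the set of times at which $\kappa>-1$ therefore has diameter at most $2$. In the original time variable this gives $\int_0^t\kappa\le6-t$, and (i) follows from (20).

**Proof of (ii).** Reducing $\rho$, we may assume that $V$ is bounded. Fix $i$ with $2e^6c_i<\rho$. By (i), trajectories starting in $\overline B_{2c_i}(0)$ stay in $B_\rho(0)$.

Let $j\ge i$, let $\boldsymbol\alpha=(\alpha_i,\dots,\alpha_j)$ be a list of vectors in the closed unit ball of $\Gamma$, and let $t\in[-1,0]$. Define $Q_j(\boldsymbol\alpha,t)\in H$ as the vector whose $k$-th entry is
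$$c_ke^{2(t+k-j)}\big(a(\alpha_k,t+k-j),0\big)\quad\text{for }i\le k\le j,$$
and $0$ for the other $k$. This entry has norm $c_je^{2t}e^{k-j}\|\alpha_k\|$, so $\|Q_j(\boldsymbol\alpha,t)\|\le2c_je^{2t}$.

Suppose that all the $\alpha_k$ are unit vectors of $\Gamma_0$. Then $Q_j(\boldsymbol\alpha,t)\in\Sigma$, where $\kappa=2$. By Lemma 4.2 with $R(\tau)=e^{2\tau}$, the curve $t\mapsto Q_j(\boldsymbol\alpha,t)$ is a trajectory of (1). Therefore
$$V(Q_j(\boldsymbol\alpha,0))\le V(Q_j(\boldsymbol\alpha,-1))=V\big(Q_{j+1}((\boldsymbol\alpha,0),0)\big).\tag{21}$$
The following maximum principle lets us replace the appended zero packet by a unit one.

**Claim.** *Let $j>i$, and let $\alpha_i,\dots,\alpha_{j-1}$ be unit vectors of $\Gamma_0$. For $\gamma$ in the closed unit ball of $\Gamma$, put*
$$Q(\gamma):=Q_j((\alpha_i,\dots,\alpha_{j-1},\gamma),0),\qquad\varphi(\gamma):=V(Q(\gamma)).$$
*Then $\varphi(0)\le\sup_{\|\gamma\|=1}\varphi(\gamma)$.*

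We first show that, whenever $\|\gamma\|<1$,
$$\liminf_{n\to\infty}\varphi(\gamma+sh_n)\ge\varphi(\gamma)-o(s^2)\quad\text{as }s\downarrow0.\tag{22}$$
Let $0<s\le1-\|\gamma\|$ and $t_n:=2^{1-n}$. Let $\gamma_n$ be the projection of $\gamma$ on the span of $h_1,\dots,h_{n-1}$. Then $\gamma_n$ vanishes on $[0,t_n]$, while $h_n$ is supported in that interval. Put
$$x^n:=S_{t_n}Q(\gamma+sh_n),\qquad\tilde x^n:=S_{t_n}Q(\gamma_n+sh_n).$$
By (5), $\|x^n-\tilde x^n\|\to0$.

Along the trajectory starting at $Q(\gamma_n+sh_n)$, put $R_n(t):=\exp\int_0^t\kappa$. On $[0,t_n]$ we have $e^{-t_n}\le R_n\le e^{2t_n}\le M$. By (20), each entry of this trajectory coincides with the corresponding solution of Lemma 4.2. Thus the entries of $\tilde x^n$ vanish outside $i\le k\le j$, and
$$\begin{aligned}\tilde x^n_k&=c_ke^{2(k-j)}R_n(t_n)\big(a(\alpha_k,t_n+k-j),0\big)\quad(i\le k<j),\\\tilde x^n_j&=c_jR_n(t_n)\big(a(\gamma_n,t_n),\beta_n\omega(t_n)\big).\end{aligned}$$
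Here (18) gives $0\le\beta_n\le e^{2t_n}s^2/2$. All the packet components converge strongly to those of $Q(\gamma)$, and $\omega(t_n)\rightharpoonup0$. Consequently,
$$x^n\rightharpoonup Q(\gamma),\qquad\limsup_n\|x^n-Q(\gamma)\|\le s^2.$$
Since $Q(\gamma)\ne0$, there is $p\in\partial_FV(Q(\gamma))$. The linear term $\langle p,x^n-Q(\gamma)\rangle$ tends to $0$, so $\liminf_nV(x^n)\ge\varphi(\gamma)-o(s^2)$. As $\varphi(\gamma+sh_n)\ge V(x^n)$, this proves (22).

Now suppose that $\varphi(0)>\sup_{\|\gamma\|=1}\varphi(\gamma)+2\varepsilon$ for some $\varepsilon>0$. We use Stegall's variational principle [19], [10, Chapter 1]: a bounded continuous function on the closed unit ball of a Hilbert space attains its maximum after a suitable arbitrarily small linear perturbation. (Such principles are a standard way to exclude smooth functions in Banach space theory; see [11].) It gives $\xi\in\Gamma$ with $\|\xi\|<\varepsilon$ such that
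$$\varphi+\varepsilon\|\cdot\|^2+\langle\xi,\cdot\rangle$$
attains its maximum over the closed unit ball at some $\gamma$. Comparison with the value at $0$ shows that $\|\gamma\|<1$. For small $s>0$ we thus have
$$\varphi(\gamma+sh_n)\le\varphi(\gamma)-\varepsilon s^2-s\langle2\varepsilon\gamma+\xi,h_n\rangle.$$
Since $h_n\rightharpoonup0$, this contradicts (22). The claim is proved.

To conclude, let $\Theta_j$ be the supremum of $V(Q_j(\boldsymbol\alpha,0))$ over all lists of unit vectors of $\Gamma_0$. By continuity, the supremum in the claim may be restricted to $\gamma\in\Gamma_0$. So (21) and the claim give $\Theta_j\le\Theta_{j+1}$ for all $j\ge i$. On the other hand, $\|Q_j(\boldsymbol\alpha,0)\|\le2c_j\to0$, so $\Theta_j\to V(0)$. Hence $\Theta_i\le V(0)$.

Let $\hat y_i\in H$ have $i$-th entry $c_i(a(h_1,0),0)$ and all other entries zero. This point does not depend on $V$, it has norm $c_i$, and $V(\hat y_i)\le\Theta_i\le V(0)$. ∎

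*Remark 4.1* By Theorem 3.3, the inclusion of Theorem 4.1 has a Lyapunov function that satisfies (16) with $Z=\{0\}$ and is Gâteaux differentiable on all of $H$. By Theorem 4.1, every such function has an empty Fréchet subdifferential at points arbitrarily close to the origin. Since $C=H$ here, the example also shows that (H2) cannot be weakened to $\operatorname{Int}(\operatorname{cl}(\operatorname{Dom}A))\ne\emptyset$ in the last assertion of Theorem 3.3.
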